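\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\PP{\mathbb{P}}
\newcommand\GG{\mathbb{G}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\RR{\mathbb{R}}
\newcommand\Idle{\mathbb{P}_{\mathrm{idle}}}
\newcommand\Lang{\mathcal{L}}
\newcommand\Pre{\mathrm{Pre}}
\newcommand\Rec{\mathrm{Rec}}
\newcommand\tp{\mathrm{top}}
\newcommand\id{\mathrm{id}}
\newcommand\enc{\mathrm{enc}}
\newcommand\val{\mathrm{val}}
\newcommand\tr{\mathrm{tree}}
\newcommand\st{\mathrm{st}}
\newcommand\start{\mathrm{start}}
\newcommand\conf{\mathrm{conf}}
\newcommand\Ty{\mathrm{Ty}}
\newcommand\fin{\mathsf{end}}
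\newcommand\code[1]{\langle #1\rangle}

\title{Annotated Stack Trees with Stable MSO Guards:\\
Backwards and Recurrent Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hague and Penelle proved that, when order-$n$ annotated stack trees are
rewritten at their leaves, the predecessors of a regular set form a regular set
computable in $n$-EXPTIME. We extend this to networks in which every node runs,
spawns and joins, and may wait for a monadic second-order property of the entire
tree. Such a guard must be stable, meaning that other nodes cannot falsify it.
The nodes also share a global state that changes a bounded number of times.

We prove regularity both for the predecessors of a regular set and for the trees
that have a fair run visiting it infinitely often. Both sets are computable in
$n$-EXPTIME if the guard formulas and the bound are fixed, or if there are no
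guards and the bound is given in unary. With fixed guards and a unary bound they
are computable in $(n+1)$-EXPTIME. These complexities are optimal. Without
stability, reachability is undecidable at order~$1$.
\end{abstract}

\section{Introduction}

A task in an asynchronous program inherits the closures of its creator, and the
creator usually keeps running. Tasks then wait for one another in patterns that
need not follow the order of their creation. Consider the following code.
\begin{verbatim}
    const a = spawn(async () => { await started; produce(f); });
    const b = spawn(async () => { await a;       consume(f); });
    start();  await b;
\end{verbatim}
The first child waits for its parent, the second waits for its sibling, and the
parent waits for the second child. If the code occurs in a recursive
higher-order function, the number of such handshakes is unbounded, and a wrong
ordering causes a deadlock. If it occurs in a server loop, we also want to know
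what can happen infinitely often.

Ground annotated stack tree rewrite systems (GASTRS), introduced by Hague and
Penelle~\cite{HP15}, model the inheritance of closures. A configuration is a
tree of annotated stacks, and a fork copies a stack to new leaves. The main
theorem of~\cite{HP15} states that backwards reachability preserves regularity,
with optimal complexity $n$-EXPTIME at order~$n$. Only the leaves of a GASTRS
can move. The same authors later obtained regularity for trees in which all
processes move and may monitor their children~\cite{HP18}. Both results concern
finite runs, and monitoring children does not cover the first two waits of the
example.

\paragraph{Contributions}
We study \emph{guarded stack tree networks}. Any node may update its stack,
spawn a child with a copy of that stack, or join its children under a regular
condition. It may also wait for a \emph{guard}, which is a monadic second-order
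(MSO) formula over the whole tree, with access to control states and regular
properties of stacks. We assume that guards are stable and that a shared global
state changes at most $\iota$ times. Under these assumptions,
Theorem~\ref{thm:main} strengthens the theorem of~\cite{HP15} in three ways.
\begin{enumerate}
\item Backwards reachability preserves regularity in this larger model, where
nodes may observe ancestors, descendants and unrelated nodes, and may observe
each other mutually.
\item The trees having a fair run that visits a regular set infinitely often
also form a regular set. To our knowledge this is new even for GASTRS of order
$n\geq2$.
\item Both sets are computable in $n$-EXPTIME when the guard formulas and
$\iota$ are fixed. Without guards, this holds even with $\iota$ in the input, in
unary. Hence the context-bounded problem for GASTRS, shown decidable
in~\cite{HP15}, is $n$-EXPTIME-complete for unary bounds.
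\end{enumerate}
We also show that fixed guards together with a unary bound can cost exactly one
more exponential, and that stability cannot be dropped.

When a node observes only its children, one can schedule the children first. No
such uniform schedule exists in our model. We show instead that, for stable
guards, a partially ordered execution can be scheduled exactly when none of its
cuts is deadlocked. A tree automaton can check this condition. The condition
also lets us resume scheduling from any cut, which is what we need for infinite
runs.

\paragraph{Related Work}
Stability originates with Bouajjani, M\"uller-Olm and Touili~\cite{BMT05}, whose
order-$1$ processes test stable regular constraints on the control states of
their children. The closest work to ours is its generalisation in~\cite{HP18}.
That result admits any process model with decidable alternating reachability,
and in this respect it is more general than ours. Ordered tree-pushdown
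systems~\cite{CPSW15} extend the saturation method for annotated
stacks~\cite{BCHS12} in another direction, with rewriting at the root. Context
bounding is due to Qadeer and Rehof~\cite{QR05}.

We take the representation of runs by execution trees from Lammich,
M\"uller-Olm and Wenner~\cite{LMW09}. Regular conditions on these trees have
been used for locks and joins, at order~$1$ in~\cite{GLMSW11} and for
higher-order pairwise reachability in~\cite{YKM14}. At order~$1$, cuts of
execution trees appear in~\cite{NML13}, and temporal properties of executions
in~\cite{LMOG24}. Recurrent reachability for ground tree rewriting was solved by
L\"oding~\cite{L06}; see~\cite{BGLZ22} for generalised B\"uchi conditions and
unranked trees.

Winning regions of collapsible pushdown parity games are
regular~\cite{BCHMOS21}. We need a version for arbitrary annotated stacks, and
derive it from known ingredients: the translation of stacks into
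terms~\cite{HMOS08,CS12}, and the types of Kobayashi and Ong~\cite{KO09}, used
compositionally as by Haddad~\cite{Had13}.

\section{Preliminaries}

The order $n\geq1$ is fixed throughout, and constants hidden in $O(\cdot)$ may
depend on it. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

\subsubsection*{Trees}

Trees are ordered. We write $\gamma(t_1,\dots,t_d)$ for the tree with root label
$\gamma$ and immediate subtrees $t_1,\dots,t_d$, and $vi$ for the $i$th child of
a node $v$. \emph{Above} means ``a proper ancestor of''. A \emph{truncation} of
a possibly infinite tree is its restriction to a finite, non-empty,
ancestor-closed set of nodes in which each node keeps all or none of its
children.

\subsubsection*{Annotated Stacks}

Stacks over a finite alphabet $\Sigma$ are finite terms. An order-$0$ stack is
$a^u$, where $a\in\Sigma$ and the annotation $u$ is a stack of order between $1$
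and $n$. For $1\leq k\leq n$, an order-$k$ stack is either the empty stack
$[\,]_k$ or $s':_k s$, with $s'$ of order $k-1$ and $s$ of order $k$. We
associate to the left. An order-$n$ stack $s$ then has exactly one of the forms
\begin{equation}\label{eq:forms}
 a^u :_1 s_1 :_2\dots:_n s_n
 \qquad\text{or}\qquad
 [\,]_j :_{j+1}s_{j+1}\dots:_n s_n .
\end{equation}
Its \emph{head} is $(a,\text{order of }u)$ in the first case and $j$ in the
second. Its \emph{components} are the displayed stacks $u$ and $s_k$. The
initial part of \eqref{eq:forms} having order $k$, if there is one, is
$\tp_k(s)$.

\subsubsection*{Operations on Annotated Stacks}

We use the identity $\id$ and the following operations, for $1\leq k\leq n$:
\begin{align*}
 \mathrm{rew}_{a\to b}(s)&=b^u:_1s_1:_2\dots:_ns_n,\\
 \mathrm{push}^k_1(s)&=a^{s_k}:_1(a^u:_1s_1):_2s_2\dots:_ns_n,\\
 \mathrm{collapse}_k(s)&=u:_{k+1}s_{k+1}\dots:_ns_n
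      \quad\text{if $u$ has order $k$},\\
 \mathrm{push}_k(s)&=\tp_{k-1}(s):_k\tp_k(s):_{k+1}s_{k+1}\dots:_ns_n,\\
 \mathrm{pop}_k(s)&=s_k:_{k+1}s_{k+1}\dots:_ns_n .
\end{align*}
The first three require the first form of \eqref{eq:forms}, with top symbol $a$.
The last two require that $\tp_{k-1}(s)$ exists. Thus the head determines
whether an operation is defined, and determines an expression for its result in
terms of the components.

\section{Guarded Stack Tree Networks}

A \emph{stack tree} over a finite set $\PP$ of control states is a finite tree
whose nodes are labelled by pairs $(p,s)$, with $p\in\PP$ and $s$ an order-$n$
stack. There is no bound on the number of children.

\subsection{Stack Tree Operations}

A \emph{guard} is an MSO formula $\varphi(x)$ over the child relation, the
left-to-right order on siblings, and unary predicate symbols. Each predicate
symbol is interpreted either by a set of control states or by a regular set of
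stacks. Regular sets are defined in Section~\ref{sec:regular}.

\begin{definition}[Stack Tree Operations]
An operation applied at a node $x$ with subtree $t_x=(p,s)(t_1,\dots,t_d)$
replaces that subtree as follows.
\[
\begin{array}{llll}
\text{update}&p\xrightarrow{\sigma}p'&(p',\sigma(s))(t_1,\dots,t_d)
   &\text{if $\sigma(s)$ is defined,}\\
\text{spawn}&p\xrightarrow{+}(p',p'')&(p',s)(t_1,\dots,t_d,(p'',s)())\\
\text{join}&p\xrightarrow{-K}p'&(p',s)()&\text{if $t_x\in K$,}\\
\text{test}&p\xrightarrow{\varphi?}p'&(p',s)(t_1,\dots,t_d)
   &\text{if $\varphi(x)$ holds in the whole tree.}
\end{array}
\]
Here $\sigma$ is a stack operation, $K$ is a regular set of stack trees, and
$\varphi$ is a guard.
\end{definition}

\subsection{Networks and Stability}

\begin{definition}[Networks]
An order-$n$ \emph{network} consists of $\Sigma$, $\PP$, a finite set $\GG$ of
global states, an interpretation of the predicate symbols, and a finite set of
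rules $(g,\theta,g')$, where $g,g'\in\GG$ and $\theta$ is a stack tree
operation.
\end{definition}

A rule $(g,\theta,g')$ gives a \emph{step} $(g,t)\to(g',t')$ when $t'$ results
from applying $\theta$ at some node of $t$. The step is a \emph{switch} if
$g\neq g'$. A \emph{run} is a finite or infinite sequence of consecutive steps.
A \emph{free step} is defined like a step, except that the guard of a test is
not evaluated.

\begin{definition}[Stability]
A network is \emph{stable} if the following holds for every rule
$(g,p\xrightarrow{\varphi?}p',g)$. Suppose $x$ has control state $p$ and
$\varphi(x)$ holds in $t$. If $(g,t)\to(g,t')$ is a free step at another node
that does not delete $x$, then $\varphi(x)$ holds in $t'$.
\end{definition}

Stability places no restriction on join conditions, or on the guards of
switches. For examples, let $C$ be a set of control states that no rule allows a
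node to leave. The guards ``some ancestor of $x$ is in $C$'', ``all siblings to
the left of $x$ are in $C$'' and ``some child of $x$ is in $C$'' are stable. So
are the constraints on children used in~\cite{BMT05}.

\subsection{Regular Sets of Stack Trees}\label{sec:regular}

We use the \emph{stack automata} of~\cite{BCHS12,HP15}, allowing annotations of
any order to be read. Such an automaton has disjoint state sets
$\RR_1,\dots,\RR_n$, some states being final. A state $r\in\RR_k$ accepts a set
$\Lang(r)$ of order-$k$ stacks, as follows.
\begin{itemize}
\item It accepts $[\,]_k$ if it is final.
\item For $k\geq2$, it accepts $s':_ks$ if there is a transition
$r\xrightarrow{r'}R$ such that $r'\in\RR_{k-1}$ accepts $s'$ and all states of
$R\subseteq\RR_k$ accept $s$.
\item For $k=1$, it accepts $a^u:_1s$ if there is a transition
$r\xrightarrow[B]{a}R$ such that all states of $B$ accept $u$ and all states of
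$R\subseteq\RR_1$ accept $s$. Here $B\subseteq\RR_l$ for some $l$.
\end{itemize}
We encode stack trees as binary trees. A single node $(p,s)$ encodes itself, and
for $d\geq1$
\[
 \enc\big((p,s)(t_1,\dots,t_d)\big)=
 \bullet\Big(\enc\big((p,s)(t_2,\dots,t_d)\big),\ \enc(t_1)\Big).
\]

\begin{definition}[Stack Tree Automata]
A \emph{stack tree automaton} consists of a stack automaton, a finite set $\QQ$
of states, and transitions $q\to\bullet(q_1,q_2)$ and $q\to(p,r)$ with
$r\in\RR_n$. It reads $\enc(t)$ nondeterministically from the root. A transition
$q\to(p,r)$ accepts the leaves $(p,s)$ with $s\in\Lang(r)$. The set $\Lang(q)$
of stack trees accepted from $q$ is called \emph{regular}.
\end{definition}

GASTRS are a special case of networks without tests, and on their configurations
of bounded arity our notion of regularity agrees with that of~\cite{HP15}. See
Appendix~\ref{app:gastrs}.

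\subsection{Notation and Conventions}

One automaton, supplied with the network, describes all regular sets in the
input. In particular each join condition is $\Lang(q)$ for some $q\in\QQ$. The
input also specifies a state $q_g\in\QQ$ for each $g\in\GG$, a set
$\Idle\subseteq\PP$, and a bound $\iota\geq0$. We write $N\geq2$ for the size of
the whole input, with $\iota$ in unary.

A configuration $(g,t)$ is a \emph{target} if $t\in\Lang(q_g)$. An infinite run
is \emph{fair} if every node that is never deleted, and moves only finitely
often, ends in a state of $\Idle$. Taking $\Idle=\PP$ makes all infinite runs
fair.

\section{Backwards and Recurrent Reachability Analysis}

For $g\in\GG$, let $\Pre^\iota_g$ be the set of trees $t$ such that some run
from $(g,t)$ with at most $\iota$ switches ends in a target. Let $\Rec^\iota_g$
be the set of trees $t$ such that some fair infinite run from $(g,t)$ with at
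most $\iota$ switches visits targets infinitely often.

\begin{theorem}\label{thm:main}
For each finite set $\Phi$ of guards there is a number $c_\Phi$, computable from
$\Phi$ and with $c_\emptyset=1$, such that the following holds. For every stable
order-$n$ network with guards in $\Phi$, the sets $\Pre^\iota_g$ and
$\Rec^\iota_g$ are regular, and automata for them are computable in time
\[
   \exp_n\Big(\big(N\cdot c_\Phi^{\,\iota+1}\big)^{O(1)}\Big).
\]
In particular, they are computable
\begin{enumerate}
\item in $n$-EXPTIME if $\Phi=\emptyset$, or if $\Phi$ and $\iota$ are fixed;
\item in $(n+1)$-EXPTIME if $\Phi$ is fixed.
\end{enumerate}
\end{theorem}

Fixing $\Phi$ fixes only the formulas. The interpretations of their predicate
symbols remain part of the input. Matching lower bounds are given in
Section~\ref{sec:context}.

\subsubsection*{Schedules and Diagrams}

A \emph{schedule} consists of global states $g_0,\dots,g_m$, with $m\leq\iota$
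and $g_{i-1}\neq g_i$, and a permutation $\pi$ of $1,3,\dots,2m-1$. Fix a
schedule. The numbers $0,\dots,2m$ are \emph{stamps}. The stamp $2i$ \emph{fits}
the rules $(g_i,\theta,g_i)$, and $2i-1$ fits the rules $(g_{i-1},\theta,g_i)$.

A \emph{letter} is $\bullet$, a control state, or a pair $(\rho,\tau)$ of a rule
and a stamp that fits it. We consider trees in which each node has a letter, and
each node with a letter other than $\bullet$ also has an order-$n$ stack $s$.
The \emph{local state} of such a node is $(p,s)$, where $p$ is its letter or the
source control state of its rule.

\begin{definition}[Diagrams]
A \emph{diagram} is a finite or infinite tree of this kind such that:
\begin{itemize}
\item the $\bullet$-nodes form a finite ancestor-closed set and have two
children each;
\item every other inner node, called an \emph{event}, has a letter
$(\rho,\tau)$;
\item an event with stack $s$ has children with the local states prescribed by
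its rule: $(p',\sigma(s))$ for an update, $(p',s)$ and $(p'',s)$ for a spawn,
and $(p',s)$ for a join or test.
\end{itemize}
A leaf with a letter $(\rho,\tau)$ is \emph{pending}. An \emph{execution} is a
diagram without pending leaves.
\end{definition}

We write $\st(e)$ for the stamp of $e$. Replacing the topmost non-$\bullet$
nodes of a diagram $D$ by leaves carrying their local states gives the encoding
of a stack tree, denoted $\start(D)$.

A \emph{thread} is a maximal path that follows first children. The \emph{scope}
of a join event $j$ is the union of the subtrees rooted at $v2$, for all binary
nodes $v$ above $j$ on the thread of $j$. Each thread lies inside this scope or
is disjoint from it.

Now let $D$ be finite. The join events divide each thread into \emph{segments},
each ending at a join event or at the leaf. For a segment ending at $v$, with
local state $(p,s)$ at $v$, put
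\[
  \tr(v)=(p,s)\big(\val(T_1),\dots,\val(T_d)\big).
\]
Here $T_1,\dots,T_d$ are the threads that start at the second children of the
binary nodes of the segment, from top to bottom, and $\val(T)$ is $\tr$ of the
leaf of $T$. Let $\val(D)$ be the value of the thread of the root. The nodes of
$\val(D)$ correspond to the threads outside all scopes. Indeed, the thread
starting at $v2$ lies in a scope exactly when the thread of $v$ does, or a join
event follows $v$ on its thread.

\subsubsection*{Cuts and Validity}

An event $e$ \emph{precedes} an event $e'$ if $e$ is above $e'$, or $e'$ is a
join whose scope contains $e$, or $\st(e)<\st(e')$. A \emph{cut} of a finite
diagram is a set $X$ of events that contains every event preceding one of its
members. An event $e\notin X$ is \emph{ready} at $X$ if $X\cup\{e\}$ is a cut.

For any diagram $D$ and any finite set $X$ of events that contains all events
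above its members, let $D|X$ be the truncation whose inner nodes are the members
of $X$ and the $\bullet$-nodes. If $e$ is ready at a cut $X$, then $e$ is a leaf
of $D|X$ outside the scopes of the joins in $X$. Its thread is therefore a node
$x$ of $\val(D|X)$. We call $e$ \emph{enabled} at $X$ if it is not a test, or if
its guard holds at $x$ in $\val(D|X)$.

\begin{definition}[Validity]
A finite diagram $D$ is \emph{valid} if the following hold.
\begin{description}
\item[(V1)] For each join event $j$ with condition $K$, we have $\tr(j)\in K$
and the scope of $j$ has no pending leaf. Moreover,
$\val(D)\in\Lang(q_{g_m})$.
\item[(V2)] If an event $e$ is above an event $e'$ or in its scope, then
$\st(e)\leq\st(e')$. The odd stamps of events, listed in preorder, form $\pi$.
All pending leaves have stamp $2m$.
\item[(V3)] At every cut other than the set of all events, some event is ready
and enabled.
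\end{description}
\end{definition}

\begin{definition}[Witnesses]
An execution $E$ is a \emph{witness} if it is infinite, every leaf outside all
scopes has its control state in $\Idle$, and every finite set of events is
contained in some $X$ such that $E|X$ is valid.
\end{definition}

\subsubsection*{The Algorithm}

A \emph{diagram automaton} is a nondeterministic top-down B\"uchi tree automaton
with transitions $(y,\lambda,\psi,y_1\dots y_d)$, where $0\leq d\leq2$,
$\lambda$ is a letter, and $\psi$ is a set of literals $r$ or $\neg r$ with
$r\in\RR_n$. The transition applies at a node that has letter $\lambda$, has
exactly $d$ children, and whose stack satisfies $\psi$. For $\lambda=\bullet$ we
require $\psi=\emptyset$. A run is accepting if each infinite path sees
accepting states infinitely often.

For every schedule with $g_0=g$ we do the following.
\begin{enumerate}
\item Build a diagram automaton $\mathcal C$ for the valid finite diagrams
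(Lemma~\ref{lem:valid}).
\item Build from $\mathcal C$ a diagram automaton $\mathcal W$ for the witnesses
(Lemma~\ref{lem:witness}).
\item For each of $\mathcal C$ and $\mathcal W$, build a stack tree automaton
for the trees $\start(E)$, where $E$ ranges over the accepted executions
(Lemma~\ref{lem:project}).
\end{enumerate}
We output the two unions over all schedules.

\subsubsection*{Intuition of the Algorithm}

An execution records the moves of each node but forgets most of their
interleaving. Stacks flow only downwards in it, since a join leaves the stack of
the joining node unchanged. A game with a single stack can therefore explore an
execution: one player builds it and the other selects a branch. This is step~3.

It remains to decide whether some interleaving satisfies all guards. MSO logic
cannot quantify over interleavings, but it can quantify over cuts, as in (V3).
This condition is sufficient, because we can keep executing enabled events. It
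is also necessary, even for cuts that the original run never visits. Take the
first event of the run that is missing from a cut. Its guard held when the run
executed it, and by stability the remaining events of the cut do not falsify it.

The permutation $\pi$ serves only the complexity bound. Checking that each
switch occurs once would otherwise require subsets of switches in the automaton
states, costing an exponential before step~3. With $\pi$ fixed, intervals
suffice.

\subsubsection*{Correctness}

\begin{property}[Correctness of the Construction]\label{prop:correct}
In a stable network, $t\in\Pre^\iota_g$ if and only if $t=\start(E)$ for a valid
finite execution $E$ over some schedule with $g_0=g$. The same holds for
$\Rec^\iota_g$ with witnesses in place of valid finite executions.
\end{property}
\begin{proof}
The two directions are Lemmas~\ref{lem:complete} and~\ref{lem:sound}.
\end{proof}

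\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is correct by Property~\ref{prop:correct}. Steps 1 and 2 take time
$(Nc_\Phi^{\iota+1})^{O(1)}$. Step 3 takes time $n$-fold exponential in a
polynomial of this quantity. There are at most
$(\iota+1)\,|\GG|^\iota\,\iota!\leq2^{N^{O(1)}}$ schedules, and this factor is
absorbed because $n\geq1$. A union is formed by taking disjoint copies of the
automata and adding a state that has the transitions of all their initial
states.
\end{proof}

\section{Context Bounding and the Limits of the Theorem}\label{sec:context}

A network without tests is stable. The translations of
Appendix~\ref{app:gastrs} therefore give the following for the model
of~\cite{HP15}.

\begin{corollary}
For order-$n$ GASTRS with global state and a context bound in unary, the global
context-bounded backwards reachability problem is solvable in $n$-EXPTIME. The
trees having a run within the bound that visits the target infinitely often also
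form a regular set computable in $n$-EXPTIME.
\end{corollary}

Acceptance of a given tree can be checked in time polynomial in the tree and the
automaton. Hence the next proposition shows that both bounds in
Theorem~\ref{thm:main} are optimal.

\begin{proposition}[Lower Bounds]\label{prop:lower}
For stable order-$n$ networks, membership of a single-node tree in
$\Pre^\iota_g$, and in $\Rec^\iota_g$, is
\begin{enumerate}
\item $n$-EXPTIME-hard for $\Phi=\emptyset$ and $\iota=0$;
\item $(n+1)$-EXPTIME-hard for some fixed $\Phi$, with $\iota$ in unary.
\end{enumerate}
\end{proposition}

In a fixed acyclic network of pushdown processes, reachability between
recognisable sets is decidable with no stability assumption~\cite{ABT08}.
Copying stacks at a spawn changes this.

\begin{proposition}[Unstable Guards]\label{prop:undec}
Without stability, membership of a single-node tree in $\Pre^0_g$ is
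undecidable. This holds at order $1$, without joins, with at most five nodes,
and with three fixed guards that inspect only the control states of children.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:lower}.

\section{Conclusions and Future Work}

Backwards and fair recurrent reachability preserve regularity for annotated
stack trees with active inner nodes, joins, stable MSO guards and boundedly many
global switches. Our bound on $c_\Phi$ comes from the translation of MSO logic
into automata and is non-elementary in $\Phi$. It would be useful to determine
the exact complexity when guards are part of the input and are given by
automata. The senescent systems proposed in~\cite{HP15} allow unboundedly many
switches and are not covered by our argument.

\appendix

\section{Particulars of the Automata Constructions}

\subsection{Recognising Valid Diagrams}

\begin{lemma}[Validity]\label{lem:valid}
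Given a schedule, one can build in time $(Nc_\Phi^{\iota+1})^{O(1)}$ a diagram
automaton $\mathcal C$ that accepts a diagram exactly when it is finite and
valid. It has no transition for a leaf with letter $\bullet$.
\end{lemma}
\begin{proof}
We take the product of one automaton for each condition. No state is accepting,
so by K\"onig's lemma only finite diagrams are accepted.

\emph{Condition (V1).} The states are tuples $(z,q,q',b)$.
\begin{itemize}
\item $z\in\QQ\cup\{\fin\}$ guesses that the current segment ends at a join with
condition $\Lang(z)$, or at a leaf.
\item $q\in\QQ$ is the state in which the rest of the segment is read.
\item $q'\in\QQ$ must accept the value of the current thread.
\item $b\in\{0,1\}$ records whether the thread lies in a scope.
\end{itemize}
A segment begins in a state of
\[
 S(q',b)=\{(\fin,q',q',b)\}\cup\{(q,q,q',b):q\in\QQ\},
\]
and the initial states are $S(q_{g_m},0)$.

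At a binary node, choose a transition $q\to\bullet(q_1,q_2)$. Send
$(z,q_1,q',b)$ to the first child and a state of $S(q_2,b')$ to the second,
where $b'=1$ exactly when $b=1$ or $z\neq\fin$. At an update or test event, keep
the state. At a join event or a leaf, with control state $p$, choose a
transition $q\to(p,r)$ and check the literal $r$. At a join event, also check
that $z$ is the state given for its condition, and continue in $S(q',b)$. At a
leaf, check that $z=\fin$, and that the leaf is not pending if $b=1$.

On the segment ending at $v$ this simulates the stack tree automaton on
$\tr(v)$. By induction on the diagram, it checks exactly (V1). Its size is
polynomial.

\emph{Condition (V2).} The state holds a lower and an upper bound for the stamps
of events, initially $0$ and $2m$. It also holds a guess of the stamp of the
join ending the current segment, or a guess that there is no such join. The
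guess is verified at the end of the segment. Each event checks its stamp against
the bounds and passes it down as the new lower bound. At a binary node, the
upper bound for the second child is replaced by its minimum with the guessed
stamp, if any. Later joins on the thread impose nothing further, since stamps do
not decrease along a thread.

The state also holds an interval of $\pi$, initially all of it, which must list
the odd stamps of the events in the current subtree. An event with an odd stamp
consumes the first entry. A binary node splits the remainder between its
children, and a leaf requires an empty interval. Pending leaves check that their
stamp is $2m$. There are $(\iota+2)^{O(1)}$ states.

\emph{Condition (V3) without guards.} Here (V3) follows from (V2). Order the
events by stamp, breaking ties by the preorder that visits second children
first. If $e$ precedes $e'$, then $e$ comes earlier in this linear order. So the
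first event outside a cut is ready, and it is not a test. We can take
$c_\emptyset=1$.

\emph{Condition (V3) in general.} Call a set of events \emph{closed} if it
contains all events that are above one of its members or in the scope of one.
Threads, scopes and closedness are MSO-definable in a diagram, using predicates
for $\bullet$-nodes and joins.

For a stamp $\tau$, let $\mathit{Low}$ and $\mathit{Cur}$ be the sets of events
with stamp less than $\tau$ and equal to $\tau$. The cuts whose least missing
stamp is $\tau$ are the closed sets $X$ with
$\mathit{Low}\subseteq X\subsetneq\mathit{Low}\cup\mathit{Cur}$. An event $e$ is
ready at such a cut exactly when $e\in\mathit{Cur}\setminus X$ and $X\cup\{e\}$
is closed.

The tree $\val(D|X)$ has an MSO interpretation in $D$ with parameter $X$.
\begin{itemize}
\item Its nodes are the leaves of $D|X$ outside the scopes of the joins in $X$.
\item A node $y$ is a child of $x$ if there is a binary node $v$ on the thread
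of $x$ such that $y$ is on the thread of $v2$.
\item Siblings are ordered as their nodes $v$ are, from top to bottom.
\item Predicate symbols are evaluated on local states.
\end{itemize}
A ready event represents its own thread. Let $\varphi^X$ be the translation of a
guard $\varphi$ through this interpretation. Then (V3) says that, for each
$\tau$, the diagram satisfies
\begin{multline*}
 \forall X\,\Big[\mathit{closed}(X)\wedge
   \mathit{Low}\subseteq X\subsetneq\mathit{Low}\cup\mathit{Cur}
   \ \Rightarrow\\
 \exists e\in\mathit{Cur}\setminus X\,\Big(\mathit{closed}(X\cup\{e\})\wedge
   \bigwedge_{\varphi\in\Phi}
   \big(\mathit{Test}_\varphi(e)\Rightarrow\varphi^X(e)\big)\Big)\Big],
\end{multline*}
where $\mathit{Test}_\varphi$ marks the tests with guard $\varphi$.

This sentence depends only on $\Phi$. By~\cite{TW68} it is effectively
equivalent to an automaton on finite trees labelled by valuations of its unary
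predicates. Let $c_\Phi\geq2$ bound the number of valuations, the size of this
automaton and the time to build it. For a given $\tau$, the valuation at a node
is determined by its letter, its number of children, and the truth values of the
stack predicates of $\Phi$. A transition guesses these truth values and checks
them with literals. The product over the at most $2\iota+1$ stamps has size
$(Nc_\Phi^{\iota+1})^{O(1)}$.
\end{proof}

\subsection{Recognising Witnesses}

The main step below is in the spirit of Rabin's analysis of B\"uchi tree
automata by finite pieces~\cite{R70}. We give a direct proof, since we need a
polynomial bound.

\begin{lemma}[Witnesses]\label{lem:witness}
From $\mathcal C$ and the network one can build in polynomial time a diagram
automaton $\mathcal W$ that accepts an execution exactly when it is a witness.
\end{lemma}
\begin{proof}
A fixed number of B\"uchi tree automata can be intersected in polynomial time,
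so we treat the three requirements separately. Infinity is checked by guessing
an infinite path.

For the condition on leaves, use accepting states $f,\top$ and a non-accepting
state $w$. The state $f$ is initial, $\top$ accepts everything, and $w$ waits
for a join. In state $f$, a leaf must have its control state in $\Idle$, a unary
node passes on $f$, and a binary node passes on $(f,f)$ or $(w,\top)$. In state
$w$, a leaf is rejected, a join passes on $f$, other unary nodes pass on $w$,
and a binary node passes on $(w,\top)$. Thus a subtree can be exempted from the
check exactly when it lies in a scope.

Since $\mathcal C$ rejects $\bullet$-leaves, the third requirement says:
\begin{quote}
$(*)$ for every $h$, some truncation of $E$ containing all nodes of depth at
most $h$ is accepted by $\mathcal C$.
\end{quote}
We use states $(y,z,b)$, where $y,z$ are states of $\mathcal C$ and
$b\in\{0,1\}$. A state is accepting if $b=1$, and the initial states are
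$(y,y,1)$ with $y$ initial. At a node with $d$ children, apply a transition of
$\mathcal C$ from $y$ to $y_1\dots y_d$, and do one of the following.
\begin{enumerate}
\item Apply a transition from $z$ to $z_1\dots z_d$, and send $(y_i,z_i,0)$ to
child $i$.
\item Apply a leaf transition from $z$, as if the node had no children, and send
$(y_i,y_i,1)$ to child $i$.
\end{enumerate}
The letter and the literals of both transitions are checked at the node.

Suppose there is an accepting run. The \emph{tile} of a node $v$ with $b=1$
consists of $v$ and the descendants reached through nodes with $b=0$ only. It is
finite by K\"onig's lemma. The second components show that it is a truncation of
the subtree at $v$, accepted from the first component at $v$.

Given $h$, let $V$ consist of the topmost nodes among those with $b=1$ and depth
at least $h$. Every infinite path meets $V$, so only finitely many nodes are not
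strictly below $V$. These nodes, together with the tiles of the nodes of $V$,
form a truncation. It is accepted by $\mathcal C$, using second components in
those tiles and first components elsewhere. This proves $(*)$.

Conversely, assume $(*)$, and choose an accepted truncation $D_h$ and a run on
it for every $h$. By diagonalisation, pass to a subsequence along which the
transition used at each node is eventually constant. The limit is a run $y$ of
$\mathcal C$ on $E$, with no condition on infinite paths. For each node $v$ and
large enough $h$ in the subsequence, the subtree of $D_h$ at $v$ is accepted
from $y(v)$. Choose such a finite tree as the tile of the root, then choose
tiles at the children of its leaves, and so on. Every infinite path crosses
infinitely many tiles, so this defines an accepting run.
\end{proof}

\subsection{Games on Annotated Stacks}

A \emph{stack game} has a finite set $Z$ of states, each owned by Eve or Adam,
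some of them accepting. For each state $z$ and head $h$ it has a list of moves
$(\sigma,z')$, with $\sigma$ defined on stacks of head $h$. Such a move leads
from $(z,s)$ to $(z',\sigma(s))$. A player who cannot move loses. Eve wins an
infinite play if it sees accepting states infinitely often.

We use the following result of Kobayashi and Ong~\cite{KO09}. Take an order-$n$
recursion scheme and an alternating parity tree automaton. The \emph{types} of
the ground sort $o$ are the states of the automaton. The types of sort
$\kappa\to\kappa'$ are the expressions $I\to\vartheta$, where $\vartheta$ is a
type of sort $\kappa'$ and $I$ is a set of pairs of a type of sort $\kappa$ and
a priority. In their finite parity game, Eve justifies a binding $F:\vartheta$
by an environment under which the body of the nonterminal $F$ has type
$\vartheta$, and Adam selects a binding from that environment. The generated
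tree is accepted from $q$ exactly when Eve wins from $S:q$, where $S$ is the
start symbol. The winning bindings are computable in
$n$-EXPTIME.\footnote{The algorithm first normalises the rules by adding
nonterminals. This does not change the tree generated by any term over the
original nonterminals.}

Let $\Ty(F)$ be the set of types in the winning bindings of $F$, and put
\begin{equation}\label{eq:app}
 \Ty(M\,M')=\{\vartheta:\text{ some }(I\to\vartheta)\in\Ty(M)
 \text{ has all types of $I$ in }\Ty(M')\}.
\end{equation}
For a ground applicative term $M$ over the nonterminals, the tree generated by
$M$ is accepted from $q$ exactly when $q\in\Ty(M)$. To see this, add a fresh
start symbol with rule $S\to M$. No move returns to $S$, so the other winning
bindings are unchanged. Eve wins from $S:q$ exactly when $M$ has type $q$ under
an environment of winning bindings. By the typing rules for variables and
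application, this means $q\in\Ty(M)$.

\begin{lemma}[Winning Regions]\label{lem:game}
Given a stack game, one can compute in $n$-EXPTIME a stack automaton with states
$r_z$, for $z\in Z$, such that $s\in\Lang(r_z)$ exactly when Eve wins from
$(z,s)$.
\end{lemma}
\begin{proof}
Let $Z=\{1,\dots,\zeta\}$. Define sorts $\kappa_n=o$ and
$\kappa_{k-1}=\kappa_k^\zeta\to\kappa_k$, with $\zeta$ curried arguments. Then
$\kappa_k$ has order $n-k$. Following~\cite{HMOS08,CS12}, represent an order-$k$
stack $s$ by a sequence $\code s=\code s_1\dots\code s_\zeta$ of terms of sort
$\kappa_k$:
\[
 \code{a^u}_z=F_{z,(a,l)}\,\code u,\qquad
 \code{[\,]_j}_z=F_{z,j},\qquad
 \code{s':_ks}_z=\code{s'}_z\,\code s .
\]
Here $l$ is the order of $u$. The nonterminals $F_{z,(a,l)}$ and $F_{z,j}$ have
sorts $\kappa_l^\zeta\to\kappa_0$ and $\kappa_j$, of order at most $n$. If $s$
has order $n$ and head $h$, then $\code s_z$ is $F_{z,h}$ applied to the
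sequences representing the components of $s$.

Let $\mathbf x$ be the stack expression with head $h$ whose components are
variables, and represent each stack variable by $\zeta$ term variables. If the
moves for $z$ and $h$ are $(\sigma_1,z_1),\dots,(\sigma_d,z_d)$, take a terminal
$b_{z,h}$ of arity $d$ and the rule
\[
 \code{\mathbf x}_z\ \to\
 b_{z,h}\ \code{\sigma_1(\mathbf x)}_{z_1}\dots\code{\sigma_d(\mathbf x)}_{z_d}.
\]
The expressions $\sigma_i(\mathbf x)$ have depth $O(n)$, so the scheme has
polynomial size. The representation commutes with substitution, so $\code s_z$
generates the tree of plays from $(z,s)$.

An alternating automaton with two states checks that Eve wins this tree. At
$b_{z,h}$ it takes the disjunction or conjunction of the children, according to
the owner of $z$. It enters child $i$ in its state of priority $2$ if $z_i$ is
accepting, and in its state of priority $1$ otherwise.

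Call $\alpha(s)=(\Ty(\code s_z))_{z\in Z}$ the \emph{profile} of $s$. For an
order-$n$ stack it determines the winner from every $(z,s)$. The number $T_k$ of
types of sort $\kappa_k$ satisfies $T_n=2$ and $T_{k-1}\leq2^{O(\zeta T_k)}$.
For $k\geq1$, the number of $\zeta$-tuples of sets of such types is therefore
$2^{\zeta T_k}\leq\exp_n((\zeta+1)^{O(1)})$. Take these tuples as $\RR_k$, with
$\alpha([\,]_k)$ as the only final state.

By \eqref{eq:app}, for $k\geq2$ the profile of $s':_ks$ is a function of
$\alpha(s')$ and $\alpha(s)$. The profile of $a^u:_1s$ is a function of $a$,
$\alpha(u)$ and $\alpha(s)$. These functions can be tabulated in $n$-EXPTIME.
Add the transition $\beta\xrightarrow{\beta'}\{\beta''\}$, respectively
$\beta\xrightarrow[\{\beta'\}]{a}\{\beta''\}$, whenever the function maps
$\beta',\beta''$ to $\beta$. By induction on stacks,
$\Lang(\beta)=\{s:\alpha(s)=\beta\}$. Finally, give $r_z$ the transitions of all
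$\beta\in\RR_n$ that indicate a win from $z$, and make it final if one of them
is final.
\end{proof}

\begin{lemma}[Projection]\label{lem:project}
Given a diagram automaton $\mathcal B$, one can compute in time
$\exp_n((N+|\mathcal B|)^{O(1)})$ a stack tree automaton for
$\{\start(E):E\text{ is an execution accepted by }\mathcal B\}$.
\end{lemma}
\begin{proof}
We build a stack game. First, for each $r\in\RR_k$ we add a state $[r]$ of Eve
from which she wins exactly when $\tp_k(s)\in\Lang(r)$. It is entered only when
$\tp_k(s)$ exists. If $\tp_k(s)$ is empty, Eve can move only if $r$ is final,
and she moves to a state where Adam is stuck. Otherwise she chooses a transition
from $r$. For $k=1$ its symbol must match the head, and its set $B$ must be
empty or have the order $l$ of the annotation. Adam then chooses one obligation
of the transition: $r'$ using $\id$, a state of $R$ using $\mathrm{pop}_k$, or a
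state of $B$ using $\mathrm{collapse}_l$. The stack under inspection shrinks, so
these plays are finite. A copy with the owners exchanged gives states
$[\neg r]$.

Next, add a state $[y,p]$ of Eve for each state $y$ of $\mathcal B$ and
$p\in\PP$. The accepting states of the game are the $[y,p]$ with $y$ accepting.
From $[y,p]$, Eve chooses a transition $(y,\lambda,\psi,y_1\dots y_d)$ such that
either $\lambda=p$ and $d=0$, or $\lambda$ contains a rule with source $p$ and
$d$ is the number of children that this rule prescribes. Adam chooses a literal
of $\psi$, and play moves to its state, or he chooses a child $i$. In the latter
case Eve must apply the stack operation of the rule ($\id$ if it is not an
update) and move to $[y_i,p_i]$, where $p_i$ is the prescribed control state.
She is stuck if the operation is undefined.

Unfolding a winning strategy from $([y,p],s)$ over Adam's choices of children
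gives a $\bullet$-free execution whose root has local state $(p,s)$, together
with an accepting run from $y$. Conversely, Eve wins by following such an
execution and run.

Apply Lemma~\ref{lem:game}. The required automaton has the states and
$\bullet$-transitions of $\mathcal B$, the transitions $y\to(p,r_{[y,p]})$, and
one further state for the union of the initial states. It is correct because the
subtrees of an execution rooted at its topmost non-$\bullet$ nodes can be chosen
independently.
\end{proof}

\subsection{GASTRS as Networks}\label{app:gastrs}

In a GASTRS only leaves have control states. Its operations update a leaf, fork
a leaf in state $p$ into children in states $p_1,\dots,p_d$, or remove a
complete group of leaf siblings in states $p_1,\dots,p_d$ and give their parent
state $p$. With global state, each rule also carries a pair $(g,g')$.

\paragraph{Rules.}
Give inner nodes a new control state $\bot$, and call the resulting stack trees
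\emph{proper}. Updates are kept. A removal becomes a join from $\bot$ to $p$,
whose condition says that the children are leaves in states $p_1,\dots,p_d$. A
fork becomes $d$ spawns, passing through fresh states and ending in $\bot$. The
first spawn carries the pair $(g,g')$ of the fork. The others are available in
every global state and leave it unchanged.

Consider a run between proper trees. Nodes with original control states are
always leaves. A node in the middle of a fork can only perform its next spawn,
and it belongs to no subtree at which a join applies. Its remaining spawns can
therefore be moved back to follow the first one immediately. So the two systems
have the same reachability relation on proper trees, with the same numbers of
switches, and non-empty runs correspond to non-empty runs. Splitting an infinite
run at its visits to proper targets gives the same correspondence for
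recurrence, with all control states idle.

\paragraph{Automata.}
In~\cite{HP15}, a transition $q\leftarrow_{i/d}(q',r')$ allows a node labelled
$q$ to have, as the $i$th of $d$ children, a node labelled $q'$ with stack in
$\Lang(r')$. Leaves are labelled by their control states. We simulate this with
the transitions
\[
 [q,r,i,d]\to\bullet\big([q,r,i+1,d],[q',r']\big),\qquad
 [q,r,d+1,d]\to(\bot,r),\qquad [p,r]\to(p,r),
\]
where $[q,r]$ also has the transitions of every $[q,r,1,d]$ with $d\geq1$. We
accept from the union of the $[q,r]$ such that $q_f\leftarrow_{1/1}(q,r)$ for a
final $q_f$. This translation is polynomial.

Conversely, take one of our automata and proper trees of arity at most $d$.
Label an inner node having $l$ children by the states $(q_0,\dots,q_l)$ used
along its thread in the encoding. For child $i$, require a transition
$q_{i-1}\to\bullet(q_i,q')$. If the child is a leaf in state $p$, read its stack
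from some $r$ with $q'\to(p,r)$. Otherwise require its tuple to start with $q'$
and end with some $q''$, and read its stack from some $r$ with
$q''\to(\bot,r)$. The root is treated in the same way below a fresh final state,
with $q'$ initial.

This gives an automaton in the format of~\cite{HP15}, with $|\QQ|^{O(d)}$ new
states and the same stack automaton. Without guards, the output of our algorithm
has $|\QQ|\leq2^{N^{O(1)}}$. Also, a tree that can reach the target has arity at
most $N$, since each inner node is either joined or keeps its children. So the
conversion stays within $n$-EXPTIME.

\section{Completeness of the Construction}

For a cut $X$ of a finite diagram $D$, let $\conf(X)=(g_i,\val(D|X))$, where $i$
is the number of events in $X$ with an odd stamp. In particular
$\conf(\emptyset)=(g_0,\start(D))$.

\begin{lemma}[Single Steps]\label{lem:step}
Let $D$ satisfy (V1) and (V2), and let $e$ be ready at a cut $X$. Then the rule
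of $e$ gives a free step from $\conf(X)$ to $\conf(X\cup\{e\})$, at the node
corresponding to the thread of $e$. It is a step if $e$ is enabled.
\end{lemma}
\begin{proof}
The cut $X$ contains all events with stamp below $\st(e)$ and none with a larger
stamp. Each odd stamp occurs on exactly one event. Hence the global state stays
$g_i$ if $\st(e)=2i$, and changes from $g_{i-1}$ to $g_i$ if $\st(e)=2i-1$. This
agrees with the rule, since the stamp fits it.

The thread of $e$ is a node $x$ of $\val(D|X)$, labelled by the local state of
$e$. Adding an update or a test to $X$ changes only this label, as the rule
prescribes. Adding a spawn also appends a binary node to the last segment of the
thread, which gives $x$ the required new last child. If $e$ is a join, then all
events in its scope are in $X$. The subtree at $x$ is therefore $\tr(e)$ as
computed in $D$, and it satisfies the join condition by (V1). Adding $e$ starts
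a new segment without binary nodes, which deletes the children of $x$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
In a stable network, every $t\in\Pre^\iota_g$ is the start of a valid finite
execution, and every $t\in\Rec^\iota_g$ is the start of a witness, over some
schedule with $g_0=g$.
\end{lemma}
\begin{proof}
Take a suitable run, with trees $t=t_0,t_1,\dots$ and switches through
$g_0,\dots,g_m$. We record it, beginning with $\enc(t)$. When a step applies the
rule $\rho$ at a node, we give the leaf of the corresponding thread the letter
$(\rho,\tau)$ and add the prescribed children. Here $\tau=2j-1$ for the $j$th
switch, and $\tau=2j$ for any other step taken after exactly $j$ switches. By
induction, the record of the first $i$ steps has value $t_i$.

Let $E$ be the final record, or the limit of the records if the run is infinite.
Let $\pi$ list its odd stamps in preorder, and let $X_i$ consist of the first
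$i$ events of the run. Then $E|X_i$ is the $i$th record, except that some leaves
have become pending. After a join, the threads in its scope never move again.
Hence, if $e$ precedes $e'$, then $e$ occurs earlier in the run.

We claim that $D=E|X_i$ is valid whenever $X_i$ contains all switches and
$(g_m,t_i)$ is a target. For a join $j$, the tree $\tr(j)$ is the subtree to
which the join was applied. A pending leaf of $D$ is an event occurring after
step $i$, so it has stamp $2m$ and lies outside the scopes of the joins of $D$.
Stamps do not decrease along the run. This gives (V1) and (V2).

For (V3), take a cut $X\neq X_i$. Let $e$ be the first event of the run outside
$X$, say that of step $h+1$. Then $X_h\subseteq X$, and all events preceding $e$
are in $X_h$. So $e$ is ready at every cut between $X_h$ and $X$. If $e$ is not
a test, we are done. Otherwise let $\varphi$ be its guard and $x$ the node of
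its thread. We know that $\varphi(x)$ holds in $\val(D|X_h)=t_h$.

Let $e'\in X\setminus X_h$. It occurs after $e$ in the run, so
$\st(e')\geq\st(e)$. Since $X$ is a cut that omits $e$, also
$\st(e')\leq\st(e)$. Thus all events of $X\setminus X_h$ have the stamp of $e$.
If this stamp is odd, only $e$ has it, so $X=X_h$ and $e$ is enabled.

Suppose the stamp is $2j$. The sets $X\cap X_l$, for $h\leq l\leq i$, are
intersections of cuts and hence cuts. They grow from $X_h$ to $X$ by at most one
event at a time. By Lemma~\ref{lem:step}, each added event gives a free step
with global state $g_j$ on both sides. The event $e$ is ready throughout, so
these steps neither act at $x$ nor delete it. By stability $\varphi(x)$ holds in
$\val(D|X)$, and $e$ is enabled. This proves the claim.

For a finite run ending in a target, the claim shows that $E$ is valid. For a
fair infinite run with infinitely many targets, it applies to arbitrarily large
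$i$. A leaf of $E$ outside all scopes belongs to a node that is never deleted
and moves finitely often, so its control state is in $\Idle$. Hence $E$ is a
witness.
\end{proof}

\section{Soundness of the Construction}

\begin{lemma}[Resuming from a Cut]\label{lem:resume}
If $D$ is valid and $X$ is a cut, then there is a run from $\conf(X)$ to the
target $(g_m,\val(D))$ that executes exactly the events outside $X$.
\end{lemma}
\begin{proof}
While some event is missing, (V3) supplies one that is ready and enabled. Add it
to the cut and apply Lemma~\ref{lem:step}. The last configuration is a target by
(V1).
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Over any schedule with $g_0=g$, the start of a valid finite execution is in
$\Pre^\iota_g$, and the start of a witness is in $\Rec^\iota_g$.
\end{lemma}
\begin{proof}
For a valid finite execution, apply Lemma~\ref{lem:resume} to the empty cut. The
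run has $m\leq\iota$ switches.

Let $E$ be a witness. Choose sets $X_1\subsetneq X_2\subsetneq\cdots$ that
exhaust its events, with every $E|X_i$ valid. We show that $X_i$ is a cut of
$E|X_{i+1}$. Let $e\in X_{i+1}\setminus X_i$. Then $e$ is equal to or below a
pending leaf $v$ of $E|X_i$, and $v\in X_{i+1}$. We check that $e$ precedes no
member of $X_i$.
\begin{itemize}
\item It is not above a member of $X_i$, since $X_i$ contains all such events.
\item Suppose it is in the scope of a join $j\in X_i$. Then it lies in the
subtree at $w2$ for a binary node $w$ above $j$ on the thread of $j$. As $w$ is
an inner node of $E|X_i$, the leaf $v$ lies in that subtree too. This
contradicts (V1) for $E|X_i$.
\item By (V2) for both diagrams, $\st(e)\geq\st(v)=2m$, so no stamp exceeds that
of $e$.
\end{itemize}

Lemma~\ref{lem:resume} now gives a run from $(g,\start(E))$ to
$(g_m,\val(E|X_1))$ with $m$ switches. For each $i$ it also gives a non-empty
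run without switches from $(g_m,\val(E|X_i))$ to $(g_m,\val(E|X_{i+1}))$. Their
concatenation visits targets infinitely often and executes every event of $E$.

Finally, consider a node that is never deleted and moves finitely often. All
events are executed, so its thread ends in a leaf of $E$ and lies outside all
scopes. Its last control state is therefore in $\Idle$, and the run is fair.
\end{proof}

\section{Lower Bounds and Undecidability}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to treat $\Pre^\iota_g$. Adding all rules
$(g',p\xrightarrow{\id}p,g')$ and taking $\Idle=\PP$ preserves stability and
$\Pre^\iota_g$, and makes $\Rec^\iota_g$ equal to it. Part~1 is the lower bound
of~\cite[Appendix~D]{HP15}, transferred by Appendix~\ref{app:gastrs}.

For part~2 we use a theorem of Engelfriet~\cite{E91}. Alternating machines with
an order-$n$ pushdown and a work tape linear in the input length $\ell$ accept
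exactly the languages in $\bigcup_d\mathrm{DTIME}(\exp_{n+1}(d\ell))$. By
padding, some fixed machine $M$ of this kind accepts an $(n+1)$-EXPTIME-hard
language. Its pushdown tests and operations are simulated by ours, ignoring
annotations. We may assume that each state of $M$ is accepting, existential or
universal, and that a universal state has two transitions, always applicable,
which change only the state.

A \emph{surface configuration} consists of the state, tapes and head positions.
Encode it as a word of length $L=O(\ell)$ over a fixed alphabet $\Gamma$. For
each transition $\delta$ of $M$, a fixed finite automaton $A_\delta$ reads two
such words in parallel and checks that $\delta$ transforms the first into the
second, disregarding the pushdown.

The network has global states $g,w_1,r_1,\dots,w_L,r_L$. Identity updates,
available in every control state, switch from each of these to the next. We take
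$\iota=2L$. The initial tree is a single node holding the initial state and
pushdown of $M$.
\begin{itemize}
\item In global state $g$ the nodes build a candidate computation tree. A node
spawns no child if its state of $M$ is accepting, one child for a chosen
transition if it is existential, and a child for each transition if it is
universal. It has then finished round $0$. A new child remembers its transition
$\delta$, performs the pushdown test and operation of $\delta$, and proceeds
from the target state of $\delta$.
\item In $w_i$, a node that has finished round $i-1$ chooses its $i$th letter
from $\Gamma$. It stores this letter in its control state as its \emph{colour}.
\item In $r_i$, a non-root node that has chosen its $i$th letter passes a test
``the parent of $x$ has colour $\gamma$'' for some $\gamma\in\Gamma$. It feeds
$\gamma$ and its own colour to $A_\delta$, keeps its colour, and finishes round
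$i$. The root instead checks that its colour is the $i$th letter of the initial
surface configuration.
\end{itemize}
The target requires all nodes to have finished round $L$, with every $A_\delta$
in an accepting state.

The construction is polynomial and uses $|\Gamma|$ fixed guards. It is stable,
because rules that stay in $r_i$ change neither colours nor the shape of the
tree. In a run to the target, every node chooses its $i$th letter during $w_i$,
and every non-root node reads its parent's $i$th letter during $r_i$. The chosen
words and the stacks therefore form an accepting computation tree of $M$.
Conversely, an accepting computation tree gives such a run.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:undec}]
We reduce from Post's correspondence problem: given morphisms
$f_1,f_2:I^*\to\{0,1\}^*$, is $f_1(w)=f_2(w)$ for some non-empty $w$? There is
one global state. Control states have colours $0$, $1$ or $\#$, and the guards
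are ``some child of $x$ has colour $b$'' for these three values of $b$.

The root pushes an arbitrary non-empty word $w$ above a bottom marker. It spawns
two \emph{readers}, one for $(f,f')=(f_1,f_2)$ and one for $(f,f')=(f_2,f_1)$.
Each reader first spawns an \emph{emitter}, so all four new nodes hold $w$.

The emitter pops $w$. For each successive letter $b$ of $f'(w)$ it enters a
state of colour $b$ and then a state of colour $\#$. All its other states have
colour $\#$. The reader also pops $w$. For each successive letter $b$ of $f(w)$
it tests for a child of colour $b$ and then for a child of colour $\#$. It
enters the state $\mathsf{done}$ when it has completed these tests and reached
the bottom marker.

The tests for $\#$ force the reader to observe strictly increasing positions of
$f'(w)$, and any such positions can be observed under a suitable interleaving.
So a reader can reach $\mathsf{done}$ exactly when $f(w)$ is a scattered subword
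of $f'(w)$. Both readers can do so exactly when $f_1(w)=f_2(w)$. The trees whose
root has two children in state $\mathsf{done}$ form a regular target, which
completes the reduction.
\end{proof}

\end{document}
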